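\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Lk}{\mathcal{L}^{(k)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sources with the Maximum Minimum Expected Length under a Decoding Delay of $k$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P=(p_1,\ldots,p_n)$ be a probability mass function (PMF) with $p_1\geq\cdots\geq p_n>0$. Let $\Lk(P)$ be the least expected length per symbol, for the memoryless source $P$, of a binary code with any number of code tables and a decoding delay of at most $k$ bits. The PMFs that maximize this function are known for prefix codes, where $k=0$. We ask how they change with $k$. When $n$ is not a power of two, we show that the uniform distribution is the only maximizer for every $k$. When $n$ is a power of two, the maximizers are the sources that no such code compresses. For $k=2$ they are exactly those with $p_n\geq p_1(p_1+\cdots+p_{n/2})$. For every $k\geq1$ they include all PMFs within $c\,2^{-2k/3}/k$ of the uniform distribution and none farther than $C\,2^{-2k/3}$ from it, where $c,C>0$ depend only on $n$. In particular, the least delay at which a coin of small bias $\eps$ can be compressed is $\frac32\log_2(1/\eps)+O(\log\log(1/\eps))$ bits.
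\end{abstract}

\section{Introduction to the Problem}

A Huffman code \cite{Huffman} gains nothing from a slight bias: if a source on $2^m$ symbols is close enough to uniform, every symbol gets $m$ bits. Codes whose decoder may read a few bits ahead can do better. This paper asks how far ahead the decoder has to read.

Let us fix the terminology. All codes are binary and all sources are memoryless. For $n\geq2$, let $\Pn$ be the set of PMFs $P=(p_1,\ldots,p_n)$ with positive entries, always listed in non-increasing order, and let $U_n$ be the uniform one. The \emph{bias} of $P$ is
\[
\eps(P)=\max_i|np_i-1|.
\]
Consider an encoder that emits a word, possibly empty, for each source symbol, and chooses its code table according to the earlier symbols. It has \emph{delay} $k$ if each symbol can be decoded once its word and $k$ further bits have been read. Let $\Lk(P)$ be the minimum expected length per symbol of such a code. Following \cite{Manickam}, we call a PMF that maximizes $\Lk$ over $\Pn$ a \emph{point of maximum}.

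The function $\mathcal{L}^{(0)}$ is the expected length of the Huffman code. It is Schur-concave by a result of Hwang \cite{Hwang}, and Manickam \cite{Manickam} completed the description of its points of maximum. In the binary case, $U_n$ is the only one unless $n$ is a power of two, and then they are the PMFs with $p_{n-1}+p_n\geq p_1$.

Yamamoto, Tsuchihashi and Honda \cite{YTH} showed that their almost instantaneous fixed-to-variable length (AIFV) codes, which have delay two, can beat the Huffman code. Hashimoto and Iwata studied the whole class of codes with delay $k$ \cite{HIprop}. They proved that Huffman codes are optimal for $k=1$ \cite{HI1} and that AIFV codes are optimal for $k=2$ \cite{HI2}. Sugiura et al.\ \cite{Sugiura} construct codes with longer delays by numerical optimization. Shayevitz et al.\ \cite{SMFZ} give exponential bounds, with different exponents, on the redundancy of a fixed source when delay is counted in source symbols. They also review older exponential upper bounds for delay counted in bits. To our knowledge, the points of maximum of $\Lk$ have not been studied for $k\geq2$.

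We show that $U_n$ remains the only point of maximum when $n$ is not a power of two. When $n=2^m$, the maximum is $m$, and the points of maximum form a neighbourhood of $U_n$ that shrinks as $k$ grows. We find this neighbourhood exactly for $k=2$. Our main result is that, for fixed $n=2^m$, its radius is $2^{-2k/3}$ up to a factor $O(k)$.

The exponent is not the one that precision alone suggests. A code with delay $k$ works with $k$-bit numbers, so one might expect it to exploit a bias of about $2^{-k}$. However, a dyadic interval of code space must either hold a whole number of source strings, or share a string with a neighbour, and a shared string has fewer than $k$ bits of precision left. The balance between these two rounding errors gives $2k/3$.

The next section describes the codes and characterizes the optimal ones. The results are proved in Section~\ref{sec:max} and collected in Theorem~\ref{thm:main}.

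\section{Codes with Bounded Delay}

\subsection{Modes and Tables}

It helps to picture a code as a system of nested subsets of $[0,1)$, as in \cite{SMFZ}. For a binary word $w$, let $[w]$ be the corresponding half-open dyadic interval, of length $2^{-|w|}$. We write $\mu$ for Lebesgue measure. Borrowing a term from \cite{Sugiura}, let us call a nonempty set $S\subseteq\Omega=\{0,1\}^k$ a \emph{mode}, and put $[wS]=\bigcup_{c\in S}[wc]$.

A \emph{table} for the mode $S$ is a list $(u_1,S_1),\ldots,(u_n,S_n)$ of words and modes such that the sets $[u_iS_i]$ are disjoint subsets of $[S]$. It is \emph{full} if they cover $[S]$. A \emph{$k$-delay code} attaches to each source string $s$ a mode $S_s$ and a table for it, whose $i$th mode is $S_{si}$. The word $w_s$ emitted on reading $s$ is empty for $s=\varnothing$, and $w_{si}=w_su_i$, where $u_i$ is taken from the table at $s$. The \emph{region} of $s$ is $R_s=[w_sS_s]$. Thus $R_{s1},\ldots,R_{sn}$ are disjoint subsets of $R_s$. Regions need not be intervals.

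An empty $u_i$ forces $|S_i|<|S|$, so at least one bit is emitted in every $2^k$ symbols. The output of an infinite source sequence that begins with $s$ begins with a word of $w_sS_s$. This gives the decoding property:
\begin{itemize}
\item[(D)] If the outputs of two source sequences agree in their first $|w_s|+k$ bits and one of the sequences begins with $s$, then so does the other.
\end{itemize}
Conversely, an encoder with infinite outputs that satisfies (D) is a $k$-delay code. One takes for $S_s$ the set of $k$-bit words that actually follow $w_s$ in the outputs of sequences beginning with $s$. Let us call these the \emph{exact modes}.

Let $X^T$ be the first $T$ source symbols. The \emph{rate} of a code is $\liminf_T\E|w_{X^T}|/T$, and $\Lk(P)$ is the infimum of the rates of all $k$-delay codes. It does not increase with $k$. The lengths $|w_s|+k$ for $|s|=T$ satisfy Kraft's inequality, so $\Lk(P)$ is at least the entropy of $P$. In particular, for $n=2^m$ the points of maximum are the PMFs with $\Lk(P)=m$.

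A code is \emph{irreducible} if it is generated by finitely many states, each reachable from every other, where a state has a mode, a table, and a successor for each symbol. For such a code, $\E$ applied to a function of the state means the average under the stationary distribution, which is positive on every state. For any real function $h$ of the modes,
\begin{equation}\label{eq:rate}
\text{rate}=\E\Big[\sum_ip_i\big(|u_i|+h(S_i)\big)-h(S)\Big].
\end{equation}
A code is \emph{full} if all its tables are full.

\subsection{Optimal Code Characterization}

The following theorem gathers known facts in the form we need. Equation~\eqref{eq:bellman} is the optimality equation of an average-cost decision process \cite{Puterman}, and relative costs like $h$ underlie the algorithms of \cite{YTH,Sugiura}. The existence and fullness of optimal codes are due to Hashimoto and Iwata \cite{HIprop}. We include a proof for completeness.

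\begin{thm}\label{thm:opt}
Let $P\in\Pn$ and $g=\Lk(P)$. There is a function $h$ from the modes to $[0,k]$ such that
\begin{equation}\label{eq:bellman}
g+h(S)=\min\sum_ip_i\big(|u_i|+h(S_i)\big)
\end{equation}
for every mode $S$, the minimum being over the tables for $S$. An irreducible code has rate $g$ iff all its tables attain this minimum. There is a full irreducible code of rate $g$.
\end{thm}

\begin{proof}
For $0<\zeta<1$, let $V(S)$ be the infimum of $\E\sum_{t\geq0}\zeta^t(|w_{X^{t+1}}|-|w_{X^t}|)$ over codes with initial mode $S$. Then $V(S)=\min\sum_ip_i(|u_i|+\zeta V(S_i))$. A table for $S$ is a table for $\Omega$, and a table for $\Omega$ becomes one for $S$ when a fixed word of $S$ is put in front of every $u_i$. Hence $0\leq V(S)-V(\Omega)\leq k$. Also $0\leq(1-\zeta)V(\Omega)\leq\lceil\log_2n\rceil$. Since $p_n>0$, the minimizing tables come from a finite set independent of $\zeta$.

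Letting $\zeta\to1$ along a suitable sequence gives \eqref{eq:bellman}, with $h(S)=\lim(V(S)-V(\Omega))$ and with $g'=\lim(1-\zeta)V(\Omega)$ in place of $g$. By iteration, every code satisfies
\begin{equation}\label{eq:iterate}
\E\big[|w_{X^T}|+h(S_{X^T})\big]\geq g'T+h(S_\varnothing),
\end{equation}
with equality if its tables attain the minimum. Choose a minimizing table for each mode and keep a closed communicating class of modes. This is an irreducible code of rate $g'$, so $g'=g$. The second assertion now follows from \eqref{eq:rate}.

Give each state of this code its exact mode. The rate is unchanged, so the tables still attain the minimum. Suppose that one of them is not full, and start the code in that state. Then some word extending a member of $S_\varnothing$ begins no output. Let $zb$, with $b$ a bit, be its shortest prefix that begins no output. As the modes are exact, $|z|\geq k$.

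Every output that begins with $z$ continues with the opposite bit $\bar b$. Delete this bit from all outputs and all words $w_s$ that begin with $z\bar b$. The decoder can put it back, so (D) still holds. The exact initial mode is unchanged because $|z|\geq k$. For large $T$, all the old words $w_s$ with $|s|=T$ are longer than $z$. Their exact modes are then unchanged too, while at least one of these words has become shorter. This contradicts \eqref{eq:iterate}.
\end{proof}

In particular, $\Lk(P)$ equals the optimum over codes with finitely many tables, which is the quantity studied in \cite{HIprop,HI1,HI2}.

\section{Points of Maximum}\label{sec:max}

\subsection{Uniqueness}

Write $P\succ P'$ if $p_1+\cdots+p_j\geq p'_1+\cdots+p'_j$ for all $j$. Hwang's summation by parts, as used in \cite{Manickam}, applies here once the codeword lengths are replaced by the numbers $|u_i|+h(S_i)$. The case of equality needs a further argument, since a code with several tables might spend the same non-integer number of bits per symbol on every source sequence.

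\begin{lemma}\label{lem:schur}
If $P\succ P'$, then $\Lk(P)\leq\Lk(P')$. If $n$ is not a power of two, then $U_n$ is the only point of maximum.
\end{lemma}

\begin{proof}
Take $g$, $h$ and a full irreducible code for $P'$ from Theorem~\ref{thm:opt}. In each state, permute the entries of the table, together with their successors, so that $c_i=|u_i|+h(S_i)$ is non-decreasing. The code stays full and irreducible, and its tables still attain the minimum. In each state,
\[
g+h(S)-\sum_ip_ic_i=\sum_{j=1}^{n-1}(c_{j+1}-c_j)\sum_{i\leq j}(p_i-p'_i)\geq0.
\]
By \eqref{eq:rate}, the rate under $P$ is at most $g$. This proves the first claim, and shows that $U_n$ is a point of maximum.

Now let $P'=U_n$, and let $P\neq U_n$ be a point of maximum. All the inner sums above are positive, so $c_1=\cdots=c_n=g+h(S)$ in every state. Hence
\[
|w_s|=g|s|+h(S_\varnothing)-h(S_s)\quad\text{for all }s.
\]
A nonempty string that returns to the initial state shows that $g$ is rational. On the other hand, fullness gives $\sum_{|s|=T}2^{-|w_s|}|S_s|=|S_\varnothing|$. So $n^T2^{-gT}$ is bounded away from $0$ and $\infty$, and $g=\log_2n$. This is rational only if $n$ is a power of two.
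\end{proof}

Until Theorem~\ref{thm:main}, let us assume that $n=2^m$.

\subsection{A Delay of Two Bits}

We use the theorem of \cite{HI2} that, for every source, some AIFV code attains the least rate among all codes with finitely many tables and delay two. All we need to know about an AIFV code is that it is a $2$-delay code using only the modes $\Omega$ and $\Omega'=\{01,10,11\}$.

\begin{lemma}\label{lem:two}
Let $A=p_1+\cdots+p_{n/2}$. Then $\mathcal{L}^{(2)}(P)=m$ iff $p_n\geq Ap_1$.
\end{lemma}

\begin{proof}
Put $h(\Omega)=0$ and $h(\Omega')=1-A$, and call $\sum_ip_i(|u_i|+h(S_i))$ the cost of a table.

First suppose that $p_n<Ap_1$. Fix a word $u$ of length $m-1$. In the table for $\Omega$, give symbol $1$ the entry $(u,\Omega')$ and symbol $n$ the entry $(u00,\Omega)$. Give the other symbols the words of length $m$ that do not begin with $u$, with mode $\Omega$. The cost is $m-Ap_1+p_n<m$. In the table for $\Omega'$, give the first $n/2$ symbols the words of length $m$ beginning with $1$, and the rest the words of length $m+1$ beginning with $01$, all with mode $\Omega$. The cost is $m+h(\Omega')$. By \eqref{eq:rate}, this irreducible code has rate less than $m$.

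Now suppose that $p_n\geq Ap_1$. It suffices to show that a table for $S\in\{\Omega,\Omega'\}$ that uses only these two modes costs at least $m+h(S)$.

Let $(u,\Omega')$ be an entry of the table. Every dyadic interval containing $[u\Omega']$ contains $[u]$. It follows that each other entry either has a word beginning with $u00$ or occupies a set disjoint from $[u]$. Also $[u]\subseteq[S]$, because $u$ cannot be empty when $S=\Omega'$. If no word begins with $u00$, replace the entry by $(u,\Omega)$. Otherwise, replace it by $(u1,\Omega)$ and shorten the prefix $u00$ to $u0$ in the other entries; the cost changes by at most $Ap_1-p_n\leq0$. Repeating this, we may assume that all entries have mode $\Omega$. Their lengths $l_i$ then satisfy $\sum_i2^{-l_i}\leq\mu([S])$.

Since $A\geq1/2$, we have $p_1\leq2p_n$. For $S=\Omega$, put $\nu=p_1$ and $l_i^*=m$. For $S=\Omega'$, put $\nu=2p_{n/2}$, with $l_i^*=m$ for $i\leq n/2$ and $l_i^*=m+1$ otherwise. In both cases $l_i^*$ minimizes $p_il+\nu2^{m-l}$ over the integers $l$, and $\sum_i2^{-l_i^*}=\mu([S])$. Summing over $i$ gives $\sum_ip_il_i\geq\sum_ip_il_i^*=m+h(S)$.
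\end{proof}

\begin{remark}
For $n=2$ the condition reads $p_1\leq(\sqrt5-1)/2$. The same number appears in the redundancy bounds of Hu, Yamamoto and Honda \cite{HYH}.
\end{remark}

\subsection{The Phase of a Code}

Let us turn to long delays. We write $x\lesssim y$ or $x=O(y)$ for a bound whose constant depends only on $n$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The distance from $x$ to the nearest integer is $\|x\|$, and $D(\cdot\|\cdot)$ is divergence in nats. Until Theorem~\ref{thm:main}, we take
\[
k=3q,\qquad q\text{ a positive multiple of }m.
\]

Consider a full code. A table for the mode $S$ divides the current region in the proportions $Q_i=2^{-|u_i|}|S_i|/|S|$, which form a PMF $Q$. Define
\[
\xi_i=\ln(nQ_i),\qquad \Delta=\min\{1,\max_i|\xi_i|\},\qquad \psi=D(U_n\|Q)=-\frac1n\sum_i\xi_i .
\]
Since $\psi=\frac1n\sum_i(e^{\xi_i}-1-\xi_i)$, we have
\begin{equation}\label{eq:psi}
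\Delta^2\lesssim\psi,\qquad \max_i|\xi_i|\leq\Delta+O(\psi).
\end{equation}
Call $\varphi=\ln|S|$, taken modulo $\ln2$, the \emph{phase}. Because
\[
\ln|S_i|=\ln|S|+\xi_i+(|u_i|-m)\ln2,
\]
the symbol $i$ moves the phase by $\xi_i$. For an irreducible code and a source of bias $\eps$, averaging this identity gives
\begin{equation}\label{eq:gain}
(m-\text{rate})\ln2=\E\sum_ip_i\xi_i\leq\eps\,\E\max_i|\xi_i|-\E\psi .
\end{equation}
So a code can compress only by moving its phase, with a gain linear in the step and a loss quadratic in it. The next lemma bounds how much of this movement can take place across any one point. It is a discrete form of the usual bound on the local time of a martingale by Tanaka's formula.

\begin{lemma}\label{lem:cross}
For a full irreducible code, a source of bias $\eps\leq1/2$, and any $z\in\mathbb{R}/(\ln2)\mathbb{Z}$,
\[
\E\big[\Delta\,\one\{\dist(\varphi,z)\leq\Delta/(8n)\}\big]\lesssim\E\psi+\eps\,\E\Delta .
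\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the function of period $\ln2$ with $\Phi(z+t)=t(\ln2-t)$ for $0\leq t\leq\ln2$. By stationarity, $G=\sum_ip_i\Phi(\varphi+\xi_i)-\Phi(\varphi)$ has mean zero. It is therefore enough to show that, in each state,
\begin{equation}\label{eq:G}
G\geq\frac{\ln2}{8n^2}\,\Delta\,\one\{\dist(\varphi,z)\leq\Delta/(8n)\}-O(\psi+\eps\Delta).
\end{equation}
If $\Delta=1$, this holds because $\Phi$ is bounded and $\psi\gtrsim1$.

Let $\Delta<1$. From $\sum_i(e^{\xi_i}-1)=0$ we see that some $\xi_i$ is at least $\Delta/(4n)$ and some other is at most $-\Delta/(4n)$. The function $t\mapsto\Phi(\varphi+t)+t^2$ is convex and piecewise linear, and its slope rises by $2\ln2$ wherever $\varphi+t\equiv z$. Let $b$ be its right derivative at $0$, so that $|b|\leq1$. The function lies above $\Phi(\varphi)+bt$. If $\dist(\varphi,z)\leq\Delta/(8n)$, the excess is at least $2\ln2\cdot\Delta/(8n)$ at one of the two steps just found. Now \eqref{eq:G} follows from $p_i\geq1/(2n)$, $|\sum_ip_i\xi_i|\leq\psi+\eps\Delta$ and $\xi_i^2\lesssim\psi$.
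\end{proof}

\subsection{Sources That Cannot Be Compressed}

For a mode $S$, let $a$ be the integer in $(2^{k-1},2^k]$ that equals $|S|$ times a power of two. Thus $\varphi\equiv\ln a$. Put
\[
\alpha=\|2^{5q}/a\|,\qquad \beta=\|a/4^q\|,\qquad v(a)=\min\{\alpha\sqrt\beta,\ \beta\}.
\]
The numbers $\alpha$ and $\beta$ measure the two rounding errors mentioned in the introduction. Unless one of them is small, a code must soon lose an amount of order $2^{-4q}$.

\begin{lemma}\label{lem:forced}
Let $T=5q/m$. Consider a full code whose initial mode has the value $a$, and let $\psi_s$ be the value of $\psi$ for the table at $s$. Then
\[
W:=\sum_{|s|<T}n^{-|s|}\psi_s\gtrsim2^{-4q}\,v(a).
\]
\end{lemma}

\begin{proof}
We may assume that $\beta>0$. The region $R_\varnothing$ is a union of $a$ dyadic intervals of equal length. Call them \emph{cells}, and take their length as the unit for $\mu$. Put $Z_s=n^{|s|}\mu(R_s)/a$. By fullness, $Z_s$ is the mean of $Z_{s1},\ldots,Z_{sn}$, and $Z_\varnothing=1$. With $\chi(x)=x-1-\ln x$, we get
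\begin{equation}\label{eq:W}
W=-n^{-T}\sum_{|s|=T}\ln Z_s=n^{-T}\sum_{|s|=T}\chi(Z_s).
\end{equation}
Write $W'=2^{4q}W$ and $\ell_s=\mu([w_s])$. Call a cell \emph{shared} if it meets a region $R_s$ with $|s|=T$ and $\ell_s>1$. Let $f$ be the fraction of cells that are shared.

Let us first show that
\begin{equation}\label{eq:shared}
f\lesssim W'/\beta .
\end{equation}
The number $\gamma_s=n^{|s|}\ell_s2^{-k}$ is an integer power of two, and
\[
aZ_s=\gamma_s|S_s|,\qquad \gamma_{si}\leq n\gamma_s .
\]
Let $b=4^q\beta$, and let $\gamma$ be the power of two with $2b\leq\gamma<4b$. Then $\gamma$ divides $4^q$, so the distance from $a$ to $\gamma\mathbb{Z}$ is $b$. Call $s$ \emph{coarse} if $\gamma_s\geq\gamma$. A coarse string has $aZ_s\in\gamma\mathbb{Z}$, and so $|Z_s-1|\geq b/a$. In particular, $\varnothing$ is not coarse.

Let $\mathcal{M}$ be the set of coarse strings of length at most $T$ that have no coarse proper prefix. As $\chi$ is convex and non-negative, \eqref{eq:W} gives
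\[
W\geq\sum_{s\in\mathcal{M}}n^{-|s|}\chi(Z_s)\gtrsim\frac{b^2}{a^2}\sum_{s\in\mathcal{M}}n^{-|s|}.
\]
For $s\in\mathcal{M}$ we have $\gamma_s<n\gamma$, and hence $\ell_s\lesssim b\,2^kn^{-|s|}$. A string with $|s|=T$ and $\ell_s>1$ has $\gamma_s=4^q\ell_s$, so it is coarse. Every shared cell therefore lies inside $[w_s]$ for some $s\in\mathcal{M}$. Thus $fa\leq\sum_{s\in\mathcal{M}}\ell_s\lesssim2^ka^2W/b$, which gives \eqref{eq:shared}.

Next, count the strings in each cell $B$ by
\[
N_B=\sum_{|s|=T}\frac{\mu(R_s\cap B)}{\mu(R_s)} .
\]
This is an integer if $B$ is not shared. Its mean over the cells is $N=2^{5q}/a\asymp4^q$. The two PMFs on pairs $(s,B)$ given by $n^{-T}\mu(R_s\cap B)/\mu(R_s)$ and $\mu(R_s\cap B)/a$ have divergence $W$. Their marginals on $B$ are $N_B/(aN)$ and $1/a$, and these have divergence at most $W$. Let $e_B=N_B-N$. Since $x\ln x-x+1\gtrsim\min\{(x-1)^2,|x-1|\}$, we obtain
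\begin{equation}\label{eq:cells}
\frac1a\sum_B\min\{e_B^2,|e_B|\}\lesssim N^2W\lesssim W'.
\end{equation}

Let $N_0$ be an integer nearest to $N$. Then $\alpha=|N-N_0|\leq\frac1a\sum_B|N_B-N_0|$. By \eqref{eq:cells}, the cells with $|e_B|\geq1/2$ contribute $O(W')$ to this mean. Among the other cells, those that are not shared have $N_B=N_0$. The shared ones contribute at most $f\alpha+O(\sqrt{fW'})$, by \eqref{eq:cells} and the Cauchy--Schwarz inequality. Using \eqref{eq:shared},
\[
(1-f)\alpha\lesssim W'+\sqrt{fW'}\lesssim W'/\sqrt\beta .
\]
If $f\leq1/2$, this gives $W'\gtrsim\alpha\sqrt\beta$. If $f>1/2$, then \eqref{eq:shared} gives $W'\gtrsim\beta$.
\end{proof}

A code might try to keep its phase where $v(a)$ is small. We will use Lemma~\ref{lem:cross} to show that it can move very little there. For this we need a small set of points that is dense wherever $v$ is small.

\begin{lemma}\label{lem:net}
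There is a set $\mathcal{N}$ of $O(q4^q)$ integers in $(2^{k-1},2^k]$ such that every integer $a$ in this range is within $2^qv(a)$ of $\mathcal{N}$.
\end{lemma}

\begin{proof}
Put $\rho(a)=2^qv(a)$. Go through the integers of the range in order of non-decreasing $\rho$, and add $a$ to $\mathcal{N}$ unless a member of $\mathcal{N}$ is already within $\rho(a)$ of it. We have to bound $|\mathcal{N}|$.

When $a$ increases by one, $2^{5q}/a$ decreases by an amount between $2^{-q}$ and $4\cdot2^{-q}$, and $\sqrt\beta$ changes by at most $2^{-q}$. So $\rho$ changes by at most $5$. The sets $\{a:|a-z|\leq\rho(z)/2\}$ for $z\in\mathcal{N}$ are disjoint. Each has $\gtrsim1+\rho(z)$ elements in the range, and $\rho\leq4\rho(z)$ on it. Hence
\[
|\mathcal{N}|\lesssim\sum_a\frac1{1+\rho(a)}\leq\sum_a\Big(\frac1{1+2^q\beta}+\frac1{1+2^q\alpha\sqrt\beta}\Big).
\]

Cut the range into blocks of $2^q$ consecutive integers, and give each block the index $i=\lfloor2^q\min\beta\rfloor$, the minimum being over the block. Each index $0\leq i\leq2^q$ belongs to $O(2^q)$ blocks. A block of index $0$ contributes $O(2^q)$ to the sum. Within any block, $\lfloor2^q\alpha\rfloor$ takes each value $O(1)$ times. So a block of index $i\geq1$ contributes at most a constant times
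\[
\frac{2^q}{i}+1+\sum_{j=1}^{2^q}\frac1{j\sqrt{i2^{-q}}}\lesssim\frac{2^q}{i}+q\sqrt{\frac{2^q}{i}} .
\]
These bounds sum over $i$ to $O(q2^q)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:converse}
There is $c_1>0$, depending only on $n$, such that $\eps(P)\leq c_1/(q4^q)$ implies $\Lk(P)=m$.
\end{lemma}

\begin{proof}
Take a full irreducible code of rate $\Lk(P)$, and write $\eps=\eps(P)$. Let $P(s)$ be the probability of the string $s$. For small $c_1$ we have $n^{-|s|}\leq2P(s)$ whenever $|s|\leq5q$. Apply Lemma~\ref{lem:forced} with each state as the initial one, and average. By stationarity,
\[
\E\,v(a)\lesssim q\,2^{4q}\,\E\psi .
\]
In each state, Lemma~\ref{lem:net} gives a $z\in\mathcal{N}$ with $\dist(\varphi,\ln z)\leq2\cdot4^{-q}v(a)$. Either this distance is at most $\Delta/(8n)$, or $\Delta\leq16n\,4^{-q}v(a)$. Therefore
\[
\Delta\leq\sum_{z\in\mathcal{N}}\Delta\,\one\{\dist(\varphi,\ln z)\leq\Delta/(8n)\}+16n\,4^{-q}v(a).
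\]
Averaging and using Lemma~\ref{lem:cross}, we get $\E\Delta\lesssim q4^q(\E\psi+\eps\,\E\Delta)$. For small $c_1$ this implies $\eps\,\E\Delta\leq\frac12\E\psi$, and then \eqref{eq:psi} gives $\eps\,\E\max_i|\xi_i|\leq\E\psi$. By \eqref{eq:gain}, the rate is at least $m$.
\end{proof}

\subsection{Sources That Can Be Compressed}

We now bend an arithmetic code slightly, so that the dyadic point holding up its output becomes a boundary between regions. Steering an arithmetic code around such points is an old idea; see \cite{SMFZ} and its references. The difficulty here is that bending is expensive when the point is near an end of the current interval. Lemma~\ref{lem:cross} will show that the bias of the source makes this rare.

\begin{lemma}\label{lem:code}
There are $K$ and $q_0$, depending only on $n$, such that $q\geq q_0$ and $\eps(P)\geq nK4^{-q}$ imply $\Lk(P)<m$.
\end{lemma}

\begin{proof}
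Put $\sigma=K4^{-q}$. We choose $K\geq1$ large and then $q_0$ large. The implied constants below do not depend on $K$.

Let $P_\sigma$ have $n/2$ entries $(1+\sigma)/n$ and $n/2$ entries $(1-\sigma)/n$. The function $j\mapsto\sum_{i\leq j}(np_i-1)$ is concave, vanishes at $0$ and $n$, and has maximum at least $\eps(P)\geq n\sigma$. So it is at least $\sigma\min\{j,n-j\}$, which means that $P\succ P_\sigma$. By Lemma~\ref{lem:schur} we may assume that $P=P_\sigma$. For large $q_0$,
\[
0.9\leq n^{|s|}P(s)\leq1.1\qquad\text{for }|s|\leq k.
\]

\emph{Step 1: the code.} The \emph{hull} of a half-open interval $I$ is the shortest dyadic interval $[w]$ containing it. The midpoint of the hull, which is interior to $I$, is its \emph{centre}, and $2^{-|w|-k}\mathbb{Z}$ is its \emph{grid}. Call $I$ \emph{admissible} if its ends are on its grid and its hull is at most $60n$ times as long as $I$.

The code runs in rounds. A round begins with an admissible region $I$, the word $w$ of whose hull has been emitted. To describe the round, rescale $I$ to $[0,1)$ and count source strings from the start of the round. The grid then has spacing $\eta\in[2^{-k},60n2^{-k}]$. The centre $y$ is a grid point, so
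\[
\theta:=\min\{y,1-y\}\geq2^{-k}.
\]
Let $\delta=n^{-d}$ be the smallest power of $1/n$ that is at least $6000n\,\theta^{1/3}4^{-q}$. Then $100\eta\leq\delta\lesssim\theta$ and $1\leq d\leq k$.

Let $J_s$ be the ideal arithmetic coding intervals: $J_\varnothing=[0,1)$, and $J_{s1},\ldots,J_{sn}$ divide $J_s$ from left to right in the proportions $p_i$. Among the ends of the $J_s$ with $|s|=d$, other than $0$ and $1$, let $y'$ be one nearest to $y$. Let $F$ be linear on $[0,y']$ and on $[y',1]$, with $F(0)=0$, $F(y')=y$ and $F(1)=1$.

If $y$ lies between the first and last of these ends, then $|y-y'|\leq0.55\delta$, and both slopes of $F$ are in $[1/3,2]$. Otherwise, one linear piece is a single $J_s$ with $|s|=d$, which is mapped with slope at most $1$ onto an interval of length $\theta$. We call this $s$ \emph{exceptional}. The other slope is then in $[1,2]$. In all cases,
\begin{equation}\label{eq:F}
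|F(x)-x|\lesssim\delta,\qquad |F'-1|\lesssim\delta/\theta,\qquad \int_0^1(F'-1)^2=\frac{(y-y')^2}{y'(1-y')}\lesssim\frac{\delta^2}{\theta}.
\end{equation}

Call $s$ \emph{inner} if $y'$ is interior to $J_s$. The inner strings form a path starting at $\varnothing$, and their lengths are less than $d$. Their children that are not inner are the \emph{leaves}. For an inner string or a leaf $s$, obtain $R_s$ by rounding the ends of $F(J_s)$ to the nearest grid points. Then
\begin{equation}\label{eq:size}
n^{-|s|}/10\leq\mu(R_s)\leq3n^{-|s|},
\end{equation}
except that an exceptional leaf has $\mu(R_s)=\theta\asymp n^{-d}$. Nothing is emitted while the string is inner. At a leaf $s$, the encoder extends $w$ to the word of the hull of $R_s$, and a new round begins.

Let us check that this $R_s$ is admissible. It lies on one side of $y$, so its hull lies in one half of $[w]$. Hence its grid refines the old one, and its hull is at most twice as long as the distance from its centre to $y$. Both of these points are in the closure of the region of the parent of $s$. By \eqref{eq:size}, the hull has length at most $6n^{1-|s|}\leq60n\,\mu(R_s)$. For an exceptional leaf, both points are in the closure of $R_s$ itself, and the bound is $2\mu(R_s)$.

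We have defined a full $k$-delay code. Its states are the finitely many pairs $(I,s)$ with $s$ inner, where $I$ is taken relative to its hull. Keep a closed communicating class of states, so that the code is irreducible. Call $|s|$ the \emph{age} of the state, and call a state of age zero \emph{fresh}. The stationary probability of $(I,s)$ is $P(s)$ times that of $(I,\varnothing)$.

Let $r=\E\,D(P\|Q)$. By the equality in \eqref{eq:gain} and Pinsker's inequality,
\begin{equation}\label{eq:target}
(m-\text{rate})\ln2=D(P\|U_n)-r\geq\sigma^2/2-r .
\end{equation}
It remains to show that $r<\sigma^2/2$.

\emph{Step 2: the loss in a round.} There are at most $n$ leaves of each length, and $\mu(R_s)\asymp P(s)$. Bounding divergence by the $\chi^2$ distance and using \eqref{eq:F},
\[
\sum_{\text{leaves}}P(s)\ln\frac{P(s)}{\mu(R_s)}\lesssim\sum_{\text{leaves}}\frac{(\mu(R_s)-P(s))^2}{P(s)}\lesssim\frac{\delta^2}{\theta}+\frac{\eta^2}{\delta}\lesssim2^{-4q}\theta^{-1/3}.
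\]
By the chain rule, the left side is the sum of $P(s)D(P\|Q)$ over the states $(I,s)$ of the round. Hence
\begin{equation}\label{eq:r}
r\lesssim2^{-4q}\,\E\big[\theta^{-1/3}\one\{\text{fresh}\}\big].
\end{equation}

We also need a pointwise estimate. For an inner string or a leaf of length $j$, \eqref{eq:F} and $n^j\leq2^{3q}$ give
\begin{equation}\label{eq:point}
\Big|\frac{\mu(R_s)}{P(s)}-1\Big|\lesssim\delta\min\{\theta^{-1},n^j\}+\eta n^j\lesssim4^{-q}n^{2j/3}.
\end{equation}
Put $\sigma_j=\sigma n^{2j/3}$. It follows that a state $(I,s)$ of age $j$ satisfies
\begin{equation}\label{eq:age}
n^j\mu(R_s)=1+O(\sigma_j),\qquad nQ_i=1+O(\sigma_j).
\end{equation}

\emph{Step 3: the phase is spread out.} Put $\Gamma=1+r/\sigma^2$. In every state $Q_i\gtrsim1$, so
\[
\psi\lesssim\sum_i(nQ_i-1)^2\lesssim\sigma^2+D(P\|Q).
\]
Also $\sigma\Delta\lesssim\sigma^2+\psi$. So the right side of the bound in Lemma~\ref{lem:cross} is $O(\sigma^2\Gamma)$. In a fresh state, \eqref{eq:point} gives $|Q_i-p_i|\lesssim\sigma/K$, and so $\Delta\geq\sigma/2$ for large $K$. Lemma~\ref{lem:cross} now shows that the fresh states with phase within $\sigma/(16n)$ of a given point have probability $O(\sigma\Gamma)$. Thus, for every arc $A$ of length $|A|\geq\sigma$,
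\begin{equation}\label{eq:arc}
\Pr(\text{fresh},\ \varphi\in A)\lesssim\Gamma|A| .
\end{equation}

\emph{Step 4: the centre is seldom near an end.} We claim that, for all $x>0$,
\begin{equation}\label{eq:theta}
\Pr(\text{fresh},\ \theta\leq x)\lesssim\Gamma(x+K2^{-q}).
\end{equation}
Run the stationary chain for $M=q/m$ steps, and put $\omega_j=2^q\sigma_j=K2^{-q}n^{2j/3}$. We will show that
\begin{equation}\label{eq:joint}
\Pr(\text{age $j$ at time $0$; fresh with $\theta\leq x$ at time $M$})\lesssim n^{-j}\,\Gamma(x+\omega_j).
\end{equation}
Summing over $j$ then gives \eqref{eq:theta}. Age $j$ has probability $O(n^{-j})$, so we may assume that $\omega_j$ is below a small constant.

Fix a state of age $j$ at time $0$, and rescale its region to $[0,1)$. After $t$ steps this region has been cut into $n^t$ intervals. Let $b_t$ be the largest distance between a cut point and the corresponding multiple of $n^{-t}$. The age at time $t$ is at most $j+t$. So, by \eqref{eq:age}, each new cut point is a convex combination of two old ones, with weights within $O(\sigma_{j+t})$ of the uniform weights. Therefore
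\[
b_{t+1}\leq b_t+O(\sigma_{j+t}n^{-t})=b_t+O(\sigma_jn^{-t/3}),
\]
and $b_M\lesssim\sigma_j$.

Let $\ln\kappa$, with $1\leq\kappa<2$, be the phase of the fresh state that began the round in progress at time $0$. By \eqref{eq:age}, the true length of the region at time $0$ is $\kappa(1+O(\sigma_j))$ times a power of two. Return to the true coordinates and multiply them by a suitable power of two. The cut points at time $M$ then become
\[
x_0+i\kappa+O(\omega_j),\qquad 0\leq i\leq2^q,
\]
for some $x_0$. The $2^q$ regions have lengths in $[1/2,3]$, so their centres lie in $\frac14\mathbb{Z}$.

A fresh region with $\theta\leq x$ thus has an end whose index $i$ satisfies $\|4(x_0+i\kappa)\|\leq\omega$, where $\omega=C_0(x+\omega_j)$ for a constant $C_0\geq1$. Subtracting the least such index from the others, we see that the number of these regions is at most
\[
2+2\,\#\{1\leq i\leq2^q:\|4i\kappa\|\leq2\omega\}.
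\]
Each of them has conditional probability $O(2^{-q})$.

For a given $i$, the phases with $\|4i\kappa\|\leq2\omega$ are covered by $O(i)$ arcs of length $\omega/i\geq\sigma$. By \eqref{eq:arc}, the fresh states with such a phase have probability $O(\Gamma\omega)$. Each fresh state has at most one state of age $j$ in its round, and that state has $O(n^{-j})$ times its probability. So the left side of \eqref{eq:joint} is $O(n^{-j}(2^{-q}+\Gamma\omega))$. Since $\omega\geq2^{-q}$, this proves \eqref{eq:joint}.

\emph{Step 5: conclusion.} As $\theta\geq2^{-3q}$, \eqref{eq:theta} gives
\[
\E\big[\theta^{-1/3}\one\{\text{fresh}\}\big]\lesssim\Gamma\sum_{l=0}^{3q}2^{l/3}(2^{-l}+K2^{-q})\lesssim K\Gamma .
\]
By \eqref{eq:r}, $r\lesssim K2^{-4q}\Gamma=(\sigma^2+r)/K$. For large $K$ this forces $r<\sigma^2/2$, and \eqref{eq:target} shows that the rate is less than $m$.
\end{proof}

We can now put the pieces together.

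\begin{thm}\label{thm:main}
\begin{itemize}
\item[i)] If $n$ is not a power of two, then for every $k\geq0$ the only point of maximum of $\Lk$ is $U_n$.
\item[ii)] If $n$ is a power of two, then $P\in\Pn$ is a point of maximum of $\mathcal{L}^{(2)}$ iff
\[
p_n\geq p_1(p_1+\cdots+p_{n/2}).
\]
\item[iii)] If $n$ is a power of two, there are $c,C>0$, depending only on $n$, with the following property for every $k\geq1$. Every $P\in\Pn$ with
\[
\eps(P)\leq c\,2^{-2k/3}/k
\]
is a point of maximum of $\Lk$, and no $P\in\Pn$ with
\[
\eps(P)\geq C\,2^{-2k/3}
\]
is a point of maximum of $\Lk$.
\end{itemize}
\end{thm}

\begin{proof}
Parts i) and ii) are Lemmas~\ref{lem:schur} and~\ref{lem:two}. For iii), recall that $\Lk(P)$ does not increase with $k$, while its maximum over $\Pn$ stays equal to $\log_2n$. Round $k$ up to a multiple of $3\log_2n$ and apply Lemma~\ref{lem:converse} to get the first statement. Round it down and apply Lemma~\ref{lem:code} to get the second for all large $k$. For the remaining $k$, the second statement is vacuous once $C$ is large, since $\eps(P)<n$.
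\end{proof}

Solving the two inequalities of part iii) for $k$ answers the question with which we began.

\begin{cor}
Fix $n=2^m$. For $P\neq U_n$, let $k^*(P)$ be the least $k$ with $\Lk(P)<m$. As $\eps=\eps(P)\to0$,
\[
\frac32\log_2\frac1\eps-\frac32\log_2\log_2\frac1\eps-O(1)\ \leq\ k^*(P)\ \leq\ \frac32\log_2\frac1\eps+O(1).
\]
\end{cor}

\begin{remark}
Let $n=2^m$. A point of maximum with bias $c\,2^{-2k/3}/k$ has entropy below $m$ by an amount of order $2^{-4k/3}/k^2$, and this is its redundancy at delay $k$. So no redundancy bound $O(2^{-\gamma k})$ with $\gamma>4/3$ can hold uniformly on a neighbourhood of $U_n$, however many code tables are used.
\end{remark}

\section{Concluding Remarks}

For binary codes, the distinction found in \cite{Manickam} between powers of two and other source sizes persists at every finite delay. When $n$ is a power of two, we have found the points of maximum exactly for a delay of two bits, and have shown that for fixed $n$ their distance from $U_n$ shrinks with exponent $2/3$. A factor of order $k$ remains between the two bounds of Theorem~\ref{thm:main}~iii), and we have not determined whether either of them is tight.

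\end{document}
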